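# Non-Concave Network Utility Maximization with k Forwarding Tables: The Approximability of the Non-Convex Levels of the Moment Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. study traffic allocation in connectionless networks with utilities that are polynomials of degree $\ell$ in $r^{1/\ell}$. They introduce a hierarchy of problems indexed by the number $\alpha$ of moments, and solve the convex level $\alpha=\ell$. We determine how well the higher, non-convex levels can be solved in polynomial time. The answer is governed by $p=\alpha/\ell$ and by the number $k$ of distinct forwarding tables. Unless P = NP, the best approximation ratio in the limit of large $\ell$ is $\Theta(p\,k^{\min\{1,p-1\}})$, and it is exactly $kp$ when $k=1$ or $p\ge3$. We also show that the original non-concave problem can be approximated within $2k\ell+\varepsilon$, and that approximating it within $k\ell/8$ is NP-hard for large $\ell$. By comparison, an optimal allocation of the convex level can lose a factor exponential in $\ell$.

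## 1. INTRODUCTION

The value of a video or audio stream is not a concave function of its data rate. Allocating bandwidth to such streams therefore falls outside the classical theory of network utility maximization (NUM) [2]. Connectionless networks nevertheless have useful structure. Their nodes forward traffic according to where it is going, so many flows may share a few forwarding tables.

Reference [3] treats non-concave NUM by sums of squares, and [4] gives conditions under which price-based algorithms remain optimal. References [5, 6] prove additive bounds on the duality gap, which grow with the number of links. Wang et al. [1] propose a moment hierarchy for polynomial-like utilities and give a distributed algorithm for its convex level. They do not consider solving the higher levels, and we know of no approximation guarantee for them.

With a single sink, the feasible rates form a polymatroid [7], on which concave utilities are maximized greedily [8]. The closest non-concave result is due to Cardinal and Dumeunier [9]. They show that the approximation threshold for maximizing the sum of the $p$-th powers of the part sizes of a set cover is $p$. In network terms, this is the case of one sink, a two-layer topology and the common utility $r^p$. Reference [10] studies the entropy objective on general polymatroids, with a bound involving an instance-dependent coefficient.

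This paper asks what it costs to use more moments than convexity allows. We first extend the ratio $p$ to every single-sink network and to all nondecreasing utilities that are concave in $r^p$. We then treat $k$ tables, where the rate region is no longer a polymatroid. For $p\ge3$, serving only the flows of the best table turns out to be worst-case optimal. For $p<2$ and large $k$, sharing the links does polynomially better.

Several tools are borrowed. Our linear program uses the per-flow capacity constraints found in [11]. Rerouting paths by a stable matching follows [13] and is related to Pym's linkage theorem [12]. The coverage gadget is Feige's [14], analyzed for concave coverage as in [15]. Padding a test with independent coordinates is an idea from [16].

## 2. NOTATION

Each link has a positive capacity, and $c$ is the vector of capacities. The two directions of a bidirectional link share its capacity.

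The set $\mathcal S$ of sources is divided into *classes* $\mathcal S_1,\dots,\mathcal S_k$. Class $j$ has an egress node $d_j$ and a *forwarding table*, which is the set of directed links that its traffic may use. Source $s$ is attached by a private outgoing link of capacity $\zeta_s$, which enforces its maximum rate. A private link from $d_j$ to a flow's own destination only caps that flow, so it can be moved to the source. As in the simulations of [1], the minimum rates are zero.

The *rate region* $\mathcal R$ consists of the vectors $r\ge0$ such that every source $s$ can send $r_s$ to its egress along its table, with total load at most $c$. It is convex and down-closed.

We write $|r|=\sum_s r_s$, $x_+=\max\{x,0\}$ and $[h]=\{1,\dots,h\}$. The Chebyshev polynomial of degree $m$ is $T_m$.

## 3. PROBLEM FORMULATION

Fix an even order $\ell\ge2$. Source $s$ has the utility

$$U_s(r)=u_s(r^{1/\ell}),\qquad u_s(y)=\sum_{i=0}^{\ell}u_{s,i}\,y^i,$$

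which is nonnegative on $[0,\zeta_s]$. The NUM problem is

$$\text{maximize }\sum_s U_s(r_s)\quad\text{subject to } r\in\mathcal R. \tag{1}$$

For even $\alpha\ge\ell$, *level $\alpha$* of the hierarchy of [1] is

$$\begin{aligned}
\text{maximize }\ &\sum_s\sum_{i=0}^{\ell}u_{s,i}\,m_{s,i}\\
\text{subject to }\ &r\in\mathcal R,\qquad m_{s,i}\le r_s^{\,i/\ell}\quad(1\le i\le\alpha),\\
&(m_{s,i})_{i=0}^{\alpha}\text{ are moments of a probability measure on }Y_s.
\end{aligned}\tag{2}$$

The semidefinite constraints in [1] encode $Y_s=[-\sqrt{\beta_s},\sqrt{\beta_s}]$ for a given $\beta_s$, while the range of $r^{1/\ell}$ is $Y_s=[0,\zeta_s^{1/\ell}]$. Theorems 1 and 2 hold for either choice.

Throughout, $p=\alpha/\ell$. The parameters $\ell$ and $\alpha$ are fixed, and all input data are rational. An algorithm *approximates within* $\rho$ if it returns feasible rates whose objective value is at least $\mathrm{OPT}/\rho$.

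## 4. MAIN RESULTS

We first eliminate the moments, and then give the algorithm and the lower bounds.

### 4.1 Structure of the levels

Define

$$g_s(t)=\max\Big\{\int u_s\,d\nu:\ \nu\text{ a probability measure on }Y_s,\ \int y^\alpha d\nu\le t\Big\},\qquad V_s(r)=g_s(r^p).$$

**Proposition 1.** *(i) Each $g_s$ is nonnegative, continuous, concave and nondecreasing. Level $\alpha$ is equivalent to maximizing $\sum_sV_s(r_s)$ over $\mathcal R$.*

*(ii) Let $Y_s=[0,\zeta_s^{1/\ell}]$ and $\bar U_s(r)=\max_{[0,r]}U_s$. If $\alpha=\ell^2$, then $\bar U_s\le V_s\le2\bar U_s$ on $[0,\zeta_s]$. If $U_s$ is nondecreasing there, the same holds for $\alpha=\ell(\ell+2)/4$.*

*Proof.* See Appendix A. ∎

### 4.2 The allocation algorithm

Subtracting the nonnegative constants $V_s(0)$ only makes approximation harder, so the algorithm assumes $V_s(0)=0$.

Given $\varepsilon\in(0,1)$, it replaces $V_s$ by a close lower estimate $\tilde V_s(r)=\tilde g_s(r^p)$. Here $\tilde g_s$ is concave, nondecreasing and piecewise linear, with $\tilde g_s(0)=0$. Its breakpoints lie among the numbers $b^p$, where $b$ ranges over a finite grid $\mathcal G_s$ of positive rates. Lemma 1 gives the construction.

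> **Subroutine GREEDY$(j,c')$.** Start from $r=0$, with class $j$ alone in the network and capacities $c'$. Repeat the following.
>
> 1. For each $s\in\mathcal S_j$, find by a maximum flow computation the largest rate $\hat r_s$ compatible with the current rates of the other sources. Rerouting is allowed.
> 2. Consider all pairs $(s,x)$ with $x\in\mathcal G_s\cup\{\hat r_s\}$ and $r_s<x\le\hat r_s$. Stop if there is none.
> 3. Choose a pair with the largest *density* $(\tilde V_s(x)-\tilde V_s(r_s))/(x-r_s)$, and set $r_s\leftarrow x$.

The algorithm also solves a linear program. For each $b\in\mathcal G_s$, its variables are a weight $\theta_{s,b}\ge0$ and a flow $\Phi_{s,b}$ of value $b\,\theta_{s,b}$ from $s$ to its egress along its table:

$$\begin{aligned}
\text{maximize }\ &\sum_{s,b}\theta_{s,b}\tilde V_s(b)\\
\text{subject to }\ &\sum_b\theta_{s,b}\le1,\qquad \mathrm{load}(\Phi_{s,b})\le\theta_{s,b}\,c,\qquad\sum_{s,b}\mathrm{load}(\Phi_{s,b})\le c.
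\end{aligned}\tag{3}$$

> **Algorithm 1.**
>
> 1. For each $j$, form a candidate by running GREEDY$(j,c)$ and giving all other classes rate zero.
> 2. Solve (3). Let $x^j$ be the load of class $j$ in the solution, and reserve for that class the capacities $c^j=(x^j+c/k)/2$.
> 3. Form one more candidate by combining the outputs of GREEDY$(j,c^j)$ for all $j$.
> 4. Return the candidate with the largest $\sum_s\tilde V_s(r_s)$, up to a factor $1-\varepsilon$.

The candidate of step 3 is feasible because $\sum_jc^j\le c$.

**Theorem 1.** *Algorithm 1 runs in polynomial time, even when $k$ is part of the input. It approximates level $\alpha$ within*

$$(1-\varepsilon)^{-2}\min\{\,kp,\ 1+8^pk^{p-1}\}.$$

*Proof.* See Appendix B. ∎

### 4.3 Matching lower bounds

**Theorem 2.** *Fix $k\ge1$, a rational $p>1$ and $\varepsilon>0$. Let $\ell$ and $\alpha=p\ell$ be even and sufficiently large.*

*(i) It is NP-hard to approximate level $\alpha$ within $k^{\min\{1,p-1\}}-\varepsilon$.*

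*(ii) If $k=1$ or $p\ge3$, it is NP-hard to approximate level $\alpha$ within $kp-\varepsilon$.*

*Both statements hold for acyclic networks in which all sources have the same nondecreasing utility.*

*Proof.* See Appendix C. ∎

Table I combines the two theorems. Its last row says that each additional moment costs $k/\ell$ in the approximation ratio.

**Table I.** Best polynomial-time ratio as $\ell\to\infty$ with $k$ and $p$ fixed, assuming P ≠ NP.

| Range | Lower bound | Upper bound |
|---|---|---|
| $k=1$, any $p\ge1$ | $p$ | $p$ |
| $1\le p\le2$ | $k^{p-1}$ | $65\,k^{p-1}$ |
| $2\le p\le3$ | $k$ | $kp$ |
| $p\ge3$ | $kp$ | $kp$ |

### 4.4 The original NUM problem

**Theorem 3.** *(i) For every $\varepsilon>0$, problem (1) can be approximated in polynomial time within $2k\ell+\varepsilon$. For nondecreasing utilities, the ratio improves to $k(\ell+2)/2+\varepsilon$.*

*(ii) For every $k$ and all even $\ell\ge\ell_0(k)$, it is NP-hard to approximate (1) within $k\ell/8$, even when all sources have the same nondecreasing utility.*

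*Proof.* See Appendix D. ∎

**Remark 1.** For nondecreasing utilities and large $\ell$, approximately solving the level $\alpha=\ell(\ell+2)/4$ is thus within a factor $4+o(1)$ of the best possible polynomial-time guarantee.

## 5. EXAMPLES

The first example shows what the convex level can lose. Let $n$ sources with $\zeta_s=n$ share one link of capacity $n$, and take

$$u_s(y)=\tfrac12\big(1+T_\ell(2y-1)\big).$$

At $\alpha=\ell$ the functions $V_s$ are equal, concave and nondecreasing, so the equal split is optimal for (2). Its true utility is $n$. The leading coefficient of $u_s$ is $4^{\ell-1}$, so giving the link to one source earns $(4^{\ell-1}-o(1))n$ as $n\to\infty$. Theorem 3 limits the loss to $2\ell+\varepsilon$ on every network with one table.

The second example is the test network of [1]. Apart from the last hop, the eight rows of its routing table reduce to four, with classes $\{s_1,s_3,s_8\}$, $\{s_2,s_4\}$, $\{s_5,s_6\}$ and $\{s_7\}$. Adding flows to these classes does not change our guarantees. For nondecreasing utilities of the order $\ell=6$ used there, Theorem 3 takes $\alpha=12$ and gives the ratio $4k+\varepsilon$.

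## 6. CONCLUSIONS AND DIRECTIONS FOR FUTURE RESEARCH

For large $\ell$, we have determined the approximability of the non-convex levels up to an absolute constant, and exactly when $k=1$ or $p\ge3$. The threshold of the original problem is $\Theta(k\ell)$ for $\ell\ge\ell_0(k)$.

The exact constant for $k\ge2$ and $1<p<3$ remains open. By Theorem 1, it is smaller than $kp$ when $p<2$ and $k$ is large. Algorithm 1 is centralized and assumes zero minimum rates. A distributed version, and a treatment of rate guarantees, are natural next steps.

## APPENDIX A. PRELIMINARY RESULTS AND PROOF OF PROPOSITION 1

### A.1 Preliminary results

**Fact 1** [7]. *The feasible rates of a single class form a polymatroid. In particular, for each vector $v\ge0$, all maximal feasible vectors $z\le v$ have the same sum.*

Within one class, opposite flows on a link cancel. We may therefore treat a bidirectional link as two arcs, each with the full capacity.

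A *label cover* instance is a biregular bipartite graph with sides $X$ and $W$, an alphabet $\Sigma$, and a map $\pi_{xw}:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies the edge $xw$ if $\pi_{xw}(\sigma(x))=\sigma(w)$.

**Fact 2** [14, 17, 18]. *For every fixed $\delta\in(0,1)$, there is a polynomial-time reduction from SAT to label cover with $|\Sigma|\le(2/\delta)^{O(1)}$. If the formula is satisfiable (YES), some labeling satisfies all edges. Otherwise (NO), every labeling satisfies at most a fraction $\delta$ of them.*

**Fact 3.** *Let $u$ be a polynomial of degree at most $\ell$, with $\ell$ even.*

*(a) (Markov's inequality.) If $0\le u\le M$ on $[0,y]$, then $y|u'(y)|\le\ell^2M$.*

*(b) Lobatto quadrature on $[0,y]$ with $\ell/2+1$ nodes is exact for $u'$. Its weights are positive, and the weight at $y$ is $4y/(\ell(\ell+2))$.*

**Fact 4** [19, Theorem 8.1.2]. *Let $t_m$ be the largest zero of the degree-$m$ orthogonal polynomial for the weight $1-t$ on $[0,1]$. Then $4m^2(1-t_m)\to j_{1,1}^2$, where $j_{1,1}=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$.*

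### A.2 Proof of Proposition 1

(i) Since $\alpha$ is even, $\int|y|^id\nu\le(\int y^\alpha d\nu)^{i/\alpha}$ for $i\le\alpha$. The constraint $m_{s,\alpha}\le r_s^p$ thus implies the other moment inequalities, which proves the equivalence.

Monotonicity of $g_s$ is clear, and concavity follows by mixing measures. Also $g_s(0)=u_s(0)\ge0$, and

$$g_s(t)-g_s(0)\le\sum_{i\ge1}|u_{s,i}|\,t^{i/\alpha}.\tag{4}$$

This gives continuity at zero, and concavity gives it elsewhere.

(ii) Dirac measures give $V_s\ge\bar U_s$. For the other bound, let $\bar u(y)=\max_{[0,y]}u_s$. In the two cases, Fact 3(a) and Fact 3(b) respectively give $yu_s'(y)\le\alpha\bar u(y)$.

The function $\bar u$ is Lipschitz, with $\bar u'\le(u_s')_+$ almost everywhere. Hence $\bar u(y)/y^\alpha$ is nonincreasing. For $y,y'\in Y_s$ with $y>0$, it follows that

$$u_s(y')\le\bar u(y)\big(1+(y'/y)^\alpha\big).$$

Take $y=r^{1/\ell}$ and integrate over $y'$ against any measure whose $\alpha$-th moment is at most $r^p$. This gives $V_s(r)\le2\bar U_s(r)$. The case $r=0$ is immediate. ∎

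## APPENDIX B. PROOF OF THEOREM 1

### B.1 Discretization and running time

**Lemma 1.** *Rational grids $\mathcal G_s$ and functions $\tilde V_s\le V_s$ as in Section 4.2 can be computed in polynomial time, so that some $r^\circ\in\mathcal R$ with $r_s^\circ\in\mathcal G_s\cup\{0\}$ satisfies $\sum_s\tilde V_s(r_s^\circ)\ge(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* The maximum defining $g_s$ is attained on the boundary of the convex hull of the planar curve $(y^\alpha,u_s(y))$, so two atoms suffice. For rational $r$, the number $V_s(r)$ is therefore defined by a formula over the reals with boundedly many variables and polynomials, all of bounded degree. By quantifier elimination [20], it is a computable algebraic number of bounded degree and polynomial bit size.

Apply this to the maximum flow rate of each source on its own. Either $\mathrm{OPT}=0$, which is trivial, or $\mathrm{OPT}\ge2^{-\mathrm{poly}}$. By (4), rates below some $r_{\min}=2^{-\mathrm{poly}}$ then contribute at most $\varepsilon\,\mathrm{OPT}/3$ in total.

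Fix a rational $\gamma>1$ with $\gamma^{-\alpha}\ge1-\varepsilon/3$. Let $\mathcal G_s$ consist of the integer powers of $\gamma^\ell$ in $[\gamma^{-\ell}r_{\min},\zeta_s]$. By concavity of $g_s$, rounding a rate $r\ge r_{\min}$ down to the grid retains a fraction $\gamma^{-\alpha}$ of its value.

At each rational point $b^p$, $b\in\mathcal G_s$, compute a rational lower estimate of $g_s$ within a factor $1-\varepsilon/3$. Let $\tilde g_s$ be the least concave nondecreasing function through the origin that dominates these estimates. Then $\tilde g_s\le g_s$, and rounding down an optimal vector gives $r^\circ$. ∎

During GREEDY, $\hat r_s$ never increases, so source $s$ is chosen at most $|\mathcal G_s|+1$ times. By flow integrality, a common denominator of the capacities and grids is also a denominator of every rate. Comparing two densities involves algebraic numbers of bounded degree. Algorithm 1 therefore runs in polynomial time.

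For the rest of this appendix we drop the tildes.

### B.2 The ratio $kp$

Consider one run of GREEDY, with output value $G$. For $\lambda>0$, let $r(\lambda)$ be the rate vector just before the first step of density at most $\lambda$. If there is no such step, let it be the final vector. Each step gains its density times its increment, so

$$G\ge\int_0^\infty|r(\lambda)|\,d\lambda.\tag{5}$$

At $r=r(\lambda)$, we have

$$V_s(x)-V_s(r_s)\le\lambda(x-r_s)\qquad\text{for all }x\in[r_s,\hat r_s].\tag{6}$$

Indeed, (6) holds at the endpoints and at the grid points, and $V_s$ is convex between them.

For $0\le a<x\le b$, we have $x^p-a^p\ge x^{p-1}(x-a)$. Concavity of $g_s$ then gives

$$\frac{V_s(x)-V_s(a)}{x-a}\ \ge\ x^{p-1}\,\frac{g_s(x^p)-g_s(a^p)}{x^p-a^p}\ \ge\ \max\Big\{\frac{V_s'(x)}p,\ \Big(\frac xb\Big)^{p-1}\frac{V_s(b)-V_s(a)}b\Big\},\tag{7}$$

where $V_s'$ is the right derivative.

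**Lemma 2.** *Every rate vector $r^*$ that is feasible for the class satisfies $\sum_sV_s(r_s^*)\le pG$.*

*Proof.* Fix $\lambda$ and let $r=r(\lambda)$. Extend $r$ to a maximal feasible vector $z\le\max\{r,r^*\}$. Fact 1 gives $|z|\ge|r^*|$.

Down-closedness gives $z_s\le\hat r_s$. Hence $z_s-r_s$ is at most the length of $[0,r_s^*]\cap(r_s,\hat r_s)$. By (6) and (7), $V_s'\le p\lambda$ on this interval. Therefore

$$|r(\lambda)|\ \ge\ |r^*|-\sum_s(z_s-r_s)\ \ge\ \sum_s\operatorname{meas}\{x\in[0,r_s^*]:V_s'(x)>p\lambda\}.$$

The integral of the right side over $\lambda$ is $\sum_sV_s(r_s^*)/p$. Now apply (5). ∎

Some class carries at least $1/k$ of the value of $r^\circ$. One candidate of step 1 thus has value at least $(1-\varepsilon)\mathrm{OPT}/(kp)$.

### B.3 The ratio $1+8^pk^{p-1}$

The next lemma bounds how much of a fractional solution a given allocation can obstruct.

**Lemma 3.** *Consider one class, with arc capacities $c'$ and a feasible vector $r$. Let $\phi_i\le c'$ be finitely many flows, where $\phi_i$ sends $v_i$ from a source $s_i$. Let $w_i>0$ satisfy $\sum_iw_i\phi_i\le c'$, and let all data be rational. If $\hat r_{s_i}-r_{s_i}\le v_i/4$ for every $i$, then $\sum_iw_iv_i\le4|r|$.*

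*Proof.* Scale so that $c'$ and $r$ are integral. Split each arc into parallel unit arcs, and spread each $\phi_i$ evenly over them. Route $r$ on $|r|$ arc-disjoint paths, denoted by $P$. Discarding cycles, decompose the flows $w_i\phi_i$ into simple paths, denoted by $Q$, each carrying $1/N$ for a common integer $N$. Each arc lies on at most $N$ paths $Q$.

Run the Gale–Shapley deferred acceptance procedure as follows. An unmatched $Q$ proposes at the arcs that it shares with the paths $P$, starting from its last such arc and moving backwards. Each $P$ holds the $2N$ proposals that are earliest along $P$, with a fixed rule for ties, and rejects the others. Call $P$ *full* if it finally holds $2N$ proposals.

Call an arc of $P$ *early* if $P$ is not full, or if the arc strictly precedes the last arc at which $P$ holds a proposal. No proposal at an early arc was ever rejected. Consequently:

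(∗) If $Q$ contains an early arc $e$, then $Q$ is matched at $e$ or at a later arc of $Q$.

Now reroute every full $P$. For each $Q$ matched to $P$ at an arc $e$, send $1/(2N)$ along $P$ up to the start of $e$, and then along $Q$ to the egress. Leave the other paths $P$ unchanged.

An arc that is not early is used only by the parts that follow paths $Q$, so its load is at most $1/2$. By (∗), such a part can contain an early arc only as its first arc. Hence an early arc of $P$ carries only the traffic of $P$, each portion at most once, and its load is at most $1$.

Let $\phi_i'\le\phi_i$ be the part of $\phi_i$ on unmatched paths, and let $v_i'$ be its value. By (∗), it avoids all early arcs. For any one $i$, we can therefore add $\phi_i'/2$ to the rerouted flow. The hypothesis gives $v_i'\le v_i/2$. At most $2N|r|$ paths are matched, so

$$\tfrac12\sum_iw_iv_i\le\sum_iw_i(v_i-v_i')\le2|r|.\qquad∎$$

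Consider GREEDY$(j,c^j)$, with output $r^G$ and value $G_j$. For $s\in\mathcal S_j$ and $\theta_{s,b}>0$, put

$$\Delta_{s,b}=\big(V_s(b)-V_s(r_s^G)\big)_+,\qquad\lambda_{s,b}=(8k)^{1-p}\Delta_{s,b}/b.$$

Let $\lambda<\lambda_{s,b}$ and $r=r(\lambda)$. We claim that $\hat r_s-r_s\le b/(8k)$. Suppose otherwise. Since $r_s\le r_s^G<b$, the point $x=\min\{b,\,r_s+b/(8k)\}$ lies in $(r_s,\hat r_s]$, and $x\ge b/(8k)$. By (7), the step to $x$ has density at least $\lambda_{s,b}$. This contradicts (6).

Apply Lemma 3 to the pairs $(s,b)$ with $\lambda_{s,b}>\lambda$, using the flows $\Phi_{s,b}/(2k\theta_{s,b})$ and the weights $k\theta_{s,b}$. Each flow has value $b/(2k)$ and load at most $c/(2k)\le c^j$. Their weighted load is at most $x^j/2\le c^j$. We obtain

$$\sum_{\lambda_{s,b}>\lambda}\theta_{s,b}\,b\le8|r(\lambda)|.$$

Integrating over $\lambda$ and using (5) gives $\sum\theta_{s,b}\Delta_{s,b}\le8^pk^{p-1}G_j$. Since $\sum_b\theta_{s,b}\le1$,

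$$\sum_{s\in\mathcal S_j}\sum_b\theta_{s,b}V_s(b)\le(1+8^pk^{p-1})\,G_j.$$

Sum over $j$. The left side becomes the value of (3). This is at least $(1-\varepsilon)\mathrm{OPT}$, because $r^\circ$ gives a feasible point of (3). Step 4 loses at most one more factor $1-\varepsilon$, which proves Theorem 1. ∎

## APPENDIX C. PROOF OF THEOREM 2

We combine two gadgets built from the same formula. The first causes the loss $p$ within a class, and the second causes the loss between classes.

An *$h$-star* $(w;x_1,\dots,x_h)$ of a label cover instance consists of a uniform $w\in W$ and $h$ independent uniform neighbors of $w$. By biregularity, each $x_i$ is uniform on $X$. In the NO case, any $\sigma,\sigma':X\to\Sigma$ and $i\ne i'$ satisfy

$$\Pr\big[\pi_{x_iw}(\sigma(x_i))=\pi_{x_{i'}w}(\sigma'(x_{i'}))\big]\le\delta.\tag{8}$$

Indeed, this is the expected fraction of satisfied edges when $X$ is labeled by $\sigma$ and each $w$ takes the projected $\sigma'$-label of a random neighbor.

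### C.1 The coverage gadget

Let $\psi_\mu(N)=\min\{1,\mu N\}$ and $f_\mu(\tau)=\mathbb E\,\psi_\mu(\mathrm{Poi}(\tau))$. The derivatives of $f_\mu$ are expectations of the finite differences of $\psi_\mu$. Thus $f_\mu$ is concave and $0\le f_\mu'\le\mu$.

**Lemma 4.** *For fixed $\epsilon\in(0,1)$, a formula can be mapped in polynomial time to an integer $n$ and an indexed family $\mathcal F$ of at most $(2/\epsilon)^{O(1)}n$ subsets of a set $Z$, each of size $|Z|/n$, with the following properties.*

*YES: some $n$ of the sets partition $Z$.*

*NO: if a multiset of $\tau n$ sets covers each $z$ exactly $N(z)$ times, then $\mathbb E_z\psi_\mu(N(z))\le f_\mu(\tau)+\epsilon$ for all $\mu\in[1/3,1]$.*

*Proof.* Let $h=\lceil18/\epsilon^2\rceil$, and apply Fact 2 with $\delta=\epsilon/(3h^6)$. A point of $Z$ is an $h$-star together with a map $\omega:\Sigma\to[h]$. For $(i,x,a)\in[h]\times X\times\Sigma$, the set $(i,x,a)$ contains the points with $x_i=x$ and $\omega(\pi_{xw}(a))=i$. Each set has density $1/n$, where $n=h|X|$.

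In the YES case, take the sets $(i,x,\sigma(x))$ for a satisfying labeling $\sigma$. A point lies in exactly one of them, namely the one with $i=\omega(\sigma(w))$ and $x=x_i$.

Consider the NO case. If $\tau\ge6/\epsilon$, Chebyshev's inequality gives $f_\mu(\tau)\ge\Pr[\mathrm{Poi}(\tau)\ge3]\ge1-\epsilon$, and we are done. So assume $\tau\le6/\epsilon$.

For a given star, let $L_i$ be the multiset of labels $a$ for which $(i,x_i,a)$ was chosen, and let $M=\sum_i|L_i|$. Then $\mathbb EM=\tau h$, so $\Pr[M>h^2]\le\tau/h$.

A *collision* is a pair of labels from different lists with the same projection to $w$. Choose a random label from the list of every pair $(i,x)$ and apply (8). For each pair of indices, a collision between lists of size at most $h^2$ has probability at most $h^4\delta$. Hence $\Pr[M\le h^2\text{ and a collision occurs}]\le h^6\delta$.

Fix a star without collisions, and let $M_b$ count the labels projecting to $b$. Over the choice of $\omega$, we have $N=\sum_bM_b\xi_b$, with independent Bernoulli$(1/h)$ variables $\xi_b$. Replace each nonzero term by the average of $M_b$ independent copies of it. By concavity, this does not decrease $\mathbb E\psi_\mu(N)$.

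The resulting variable is $\mathrm{Bin}(M,1/h)$, which is within total variation distance $M/h^2$ of $\mathrm{Poi}(M/h)$. The conditional expectation is thus at most $f_\mu(M/h)+M/h^2$. Averaging over stars and using Jensen's inequality,

$$\mathbb E_z\psi_\mu(N(z))\le f_\mu(\tau)+2\tau/h+h^6\delta\le f_\mu(\tau)+\epsilon.\qquad∎$$

### C.2 The network

Given rates, call a set of sources *$\mu$-light* if:

- its rates are at most $\mu$ and sum to at most $n$;
- when $\mu\ge1/3$, any $\tau n$ of its sources have total rate at most $n(f_\mu(\tau)+\epsilon)$.

**Lemma 5.** *Fix $k$ and $\epsilon,\eta\in(0,1)$. A formula can be mapped in polynomial time to an acyclic network with $k$ classes and $\zeta_s=1$. Each class consists of $B$ blocks of at most $\Lambda n$ sources, where $\Lambda=C(k,\eta)\,\epsilon^{-O(1)}$. Moreover:*

*YES: it is feasible to give rate $1$ to $n$ sources in every block.*

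*NO: for each feasible $r$, every block is $1$-light. There are also $\mu_1,\dots,\mu_k\ge0$ with $\sum_j\mu_j\le1$ such that all but at most $\eta B$ blocks of class $j$ are $\mu_j$-light.*

*Proof.* Take $(Z,\mathcal F)$ from Lemma 4. Take a second label cover instance $(X,W,\Sigma,\pi)$ for the same formula, with $\delta=\eta^k/(2k^2)$. Put $D=\lceil k^2\eta^{-2k}\rceil$.

Say that $k$ pairs $(\mathbf x^j,\mathbf a^j)\in X^D\times\Sigma^D$ *conflict* if, for some position $t$ and some common neighbor $w$ of $x_t^1,\dots,x_t^k$, the projections $\pi_{x_t^jw}(a_t^j)$ are pairwise distinct.

*Construction.* The blocks of class $j$ are indexed by $\mathbf x\in X^D$. Block $(j,\mathbf x)$ has a source $(j,\mathbf x,\mathbf a,S)$ for each $\mathbf a\in\Sigma^D$ and $S\in\mathcal F$. It also has a collector node for each $z\in Z$, with one link to $d_j$. After its access link, the source has one directed path, called a *strand*, to the collector of each $z\in S$. All links other than access links have capacity $\kappa=n/|Z|$.

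For every choice of $k$ strands, one from each class, whose pairs $(\mathbf x^j,\mathbf a^j)$ conflict, create a *meeting link* traversed by exactly these strands. Meeting links have distinct endpoints. Each strand visits its meeting links in a fixed global order and is otherwise private. The network is acyclic, and its size is polynomial because $k$ and $D$ are constants.

The table of class $j$ consists of its access links, strands and collector links. A meeting link lies on only one strand of each class, so traffic cannot change strands.

*YES case.* Let $\sigma$ satisfy the second instance. Saturate the strands of the sources $(j,\mathbf x,\sigma(\mathbf x),S)$, where $S$ ranges over the partition of $Z$. Each collector receives one saturated strand. Labels given by $\sigma$ all project to $\sigma(w)$, so each meeting link carries at most one saturated strand. Each chosen source has rate $\kappa|S|=1$.

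*NO case.* Fix a routing of $r$. The *height* of a block is the largest flow on any of its strands, divided by $\kappa$. It lies in $[0,1]$. Label the block by the vector $\mathbf a$ of a source that attains it.

A block of height at most $\mu$ is $\mu$-light. Indeed, its rates are at most $\mu$, and its collector links have total capacity $n$. Moreover, a set of its sources that covers $z$ exactly $N(z)$ times sends at most $\kappa\psi_\mu(N(z))$ through that collector, so Lemma 4 applies.

Let $\mu_j$ be the $\lceil\eta B\rceil$-th largest height in class $j$. Fewer than $\eta B$ blocks are higher. The set $A_j\subseteq X^D$ of blocks of height at least $\mu_j$ has density at least $\eta$. It suffices to find conflicting labeled blocks in $A_1\times\dots\times A_k$, since the meeting link of their heaviest strands then gives $\sum_j\mu_j\le1$.

Choose a uniform position $t$ and a $k$-star $(w;x_1,\dots,x_k)$. Set $x_t^j=x_j$, and choose all other coordinates of $\mathbf x^1,\dots,\mathbf x^k$ independently and uniformly.

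Let $F_{j,t}(x)$ be the probability that a uniform element of $X^D$ lies in $A_j$, given that its $t$-th coordinate is $x$. After centering, these functions are projections of $\mathbf 1_{A_j}$ onto mutually orthogonal subspaces. Hence $\sum_t\operatorname{Var}F_{j,t}\le1/4$. By Cauchy–Schwarz, $F_{j,t}(x_j)$ differs from the density of $A_j$ by at most $1/(2\sqrt D)$ on average. Thus

$$\Pr[\mathbf x^j\in A_j\text{ for all }j]=\mathbb E\prod_jF_{j,t}(x_j)\ge\eta^k-\frac k{2\sqrt D}\ge\frac{\eta^k}2.$$

Now condition on $t$ and on all coordinates outside position $t$. The $t$-th label of block $(j,\mathbf x^j)$ is then a function of $x_j$ alone. By (8), two of the $k$ projections agree with probability at most $\binom k2\delta<\eta^k/2$. The required conflicting blocks therefore exist. ∎

### C.3 The value of a light block

**Lemma 6.** *Let $p>1$. A $\mu$-light block satisfies $\frac1n\sum r_s^p\le\mu^{p-1}$. If $\mu=1$ or $p\ge3$, it also satisfies $\frac1n\sum r_s^p\le\mu/p+p\epsilon$.*

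*Proof.* The first bound follows from $r_s^p\le\mu^{p-1}r_s$. It implies the second when $p\ge3$ and $\mu\le1/3$, since $3^{p-2}\ge p$.

Let $\mu\ge1/3$. Applying lightness to the sources with rate above $t$ gives

$$\frac1n\sum_s(r_s-t)_+\le\sup_\tau\big(f_\mu(\tau)-t\tau\big)+\epsilon\le\int_0^\infty(f_\mu'(\tau)-t)_+\,d\tau+\epsilon.$$

Integrate against $p(p-1)t^{p-2}dt$ on $(0,1)$. This yields

$$\frac1n\sum_sr_s^p\le I(\mu)+p\epsilon,\qquad I(\mu)=\int_0^\infty f_\mu'(\tau)^p\,d\tau.$$

Since $f_1'(\tau)=e^{-\tau}$, we have $I(1)=1/p$. For $p\ge3$, we use $f_{1/3}'\le1/3$, $\int f_{1/3}'=1$ and $f_{1/2}'(\tau)=e^{-\tau}(1+\tau)/2$ to get

$$I(\tfrac13)\le3^{1-p}\le\frac1{3p},\qquad I(\tfrac12)\le2^{-p}\int_0^\infty e^{-3\tau}(1+\tau)^3d\tau=\frac{26}{27}\,2^{-p}\le\frac1{2p}.$$

For integer $N$, the map $\mu\mapsto\psi_\mu(N)$ is affine on $[1/3,1/2]$ and on $[1/2,1]$. So $I$ is convex on each interval, and $I(\mu)\le\mu/p$ on both. ∎

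### C.4 The utility

**Lemma 7.** *Fix a rational $r_0\in(0,1)$ and $\gamma\in(0,1]$. There is $c_0>0$ with the following property. For all large $\ell$, some even rational polynomial $v$ of degree at most $\gamma\ell$ is increasing on $[0,\infty)$ and satisfies $v(0)=0$, $v(1)=1$ and $v(r_0^{1/\ell})\le e^{-c_0\sqrt\ell}$.*

*Proof.* Put $\Delta=(1-r_0)/\ell$, $y_0=1-\Delta$ and $m=\lfloor\gamma\ell/2\rfloor-1$. By concavity, $r_0^{1/\ell}\le y_0$. Let $v$ be proportional to $\int_0^y t\,T_m(t/y_0)^2dt$, normalized by $v(1)=1$.

This integral is at most $1$ at $y=y_0$. For $t\ge1-\Delta/2$, we have $T_m(t/y_0)\ge T_m(1+\Delta/2)\ge\frac12(1+\sqrt\Delta)^m$. Its value at $y=1$ is therefore at least $\frac{\Delta}{16}(1+\sqrt\Delta)^{2m}\ge e^{c_0\sqrt\ell}$. ∎

To prove Theorem 2, give every source in Lemma 5 the polynomial $u_s=v$, with $\gamma=1$ and $\beta_s=1$. On $[-1,1]$ we have $v(y)\le e^{-c_0\sqrt\ell}+r_0^{-p}y^\alpha$. For either choice of $Y_s$, it follows that

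$$V_s(1)=1,\qquad V_s(r)\le e^{-c_0\sqrt\ell}+r_0^{-p}r^p.$$

In the YES case, the optimum is at least $kBn$.

In the NO case, let $\Gamma=\max\{1,k^{2-p}\}$ for part (i), so that $\sum_j\mu_j^{p-1}\le\Gamma$. Let $\Gamma=1/p$ for part (ii). Each exceptional block has $\sum r_s^p\le n$. By Lemmas 5 and 6, the optimum is at most

$$Bn\Big(k\Lambda e^{-c_0\sqrt\ell}+r_0^{-p}(\Gamma+k\eta+kp\epsilon)\Big).$$

Choose $\epsilon$, $\eta$ and $1-r_0$ small, and then $\ell$ large. The ratio between the two cases approaches $k/\Gamma$, which is the claimed bound in both parts. ∎

## APPENDIX D. PROOF OF THEOREM 3

(i) Run Algorithm 1 at the level given by Proposition 1(ii). Then $p=\ell$ in general, and $p=(\ell+2)/4$ for nondecreasing utilities. Lower each output rate $r_s$ to a rational near-maximizer of $U_s$ on $[0,r_s]$. This preserves feasibility. Since $U_s\le V_s\le2\bar U_s$, the resulting ratio is arbitrarily close to $2kp$.

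(ii) Let $m=\lfloor0.49\ell\rfloor$. Let $P_m$ be the orthogonal polynomial of Fact 4, and put $q(t)=P_m(t)/(t-t_m)$. Orthogonality of $P_m$ and $q$ gives

$$\int_0^1(1-t)^2q^2\,dt=(1-t_m)\int_0^1(1-t)q^2\,dt.$$

Perturb $q$ slightly so that its coefficients are rational. Let $\chi(y)$ be proportional to $\int_0^y(y-t)q(t)^2dt$, with $\chi(1)=1$. Then $\chi$ has degree at most $0.98\ell$, and it is convex and increasing on $[0,1]$. For large $\ell$, Facts 4 and 3(a) give

$$\int_0^1(1-t)^2\chi''(t)\,dt\le\frac{15.3}{\ell^2},\qquad\int_0^1\chi''(t)\,dt=\chi'(1)\le\ell^2.\tag{9}$$

Take $v$ from Lemma 7 with $r_0=0.99$ and $\gamma=0.02$, and set $U(r)=(v\chi)(r^{1/\ell})$. This is a nondecreasing utility of order $\ell$, with $U(1)=1$ and $U\le e^{-c_0\sqrt\ell}$ on $[0,0.99]$. Since $r^{1/\ell}\le1-(1-r)/\ell$, we also have

$$U(r)\le\frac1\ell\int_0^1\big(r-1+\ell(1-t)\big)_+\,\chi''(t)\,dt\qquad(0\le r\le1).\tag{10}$$

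Give this utility to every source in Lemma 5, with $\epsilon=\ell^{-3}$ and $\eta=0.01/k$. In the YES case, the optimum is at least $kBn$.

In the NO case, fix a block, and let $H$ be its set of sources with rate above $0.99$. The block is $1$-light, so $\tau=|H|/n$ satisfies $0.99\tau\le1-e^{-\tau}+\epsilon$. When $\epsilon<10^{-4}$, this forces $\tau\le0.03$. On that range, $1-e^{-\tau}\le\tau-0.495\tau^2$. Applying lightness to subsets of $H$, we find for every $a\ge0$ that

$$\frac1n\sum_{s\in H}(r_s-1+a)_+\le\max_{\tau\ge0}\,(a\tau-0.495\tau^2)+\epsilon=\frac{a^2}{1.98}+\epsilon.$$

Together with (9) and (10), this gives, for large $\ell$,

$$\frac1n\sum_{s\in H}U(r_s)\le\frac{15.3}{1.98\,\ell}+\ell^{-2}\le\frac{7.8}\ell.$$

At most one class has $\mu_j>1/2$. In each other class, $H$ is empty in all but $\eta B$ blocks. The optimum is therefore at most

$$Bn\Big(1.01\cdot\frac{7.8}\ell+k\Lambda e^{-c_0\sqrt\ell}\Big).$$

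For fixed $k$, the factor $\Lambda$ is polynomial in $\ell$, so this is below $7.9\,Bn/\ell$ for large $\ell$. An approximation within $k\ell/8$ would thus decide satisfiability. ∎

## REFERENCES

[1] J. Wang, M. Ashour, C. Lagoa, N. Aybat, H. Che, Z. Duan, Non-concave network utility maximization in connectionless networks: a fully distributed traffic allocation algorithm, arXiv:1702.08539.

[2] F. Kelly, A. Maulloo, D. Tan, Rate control for communication networks: shadow prices, proportional fairness and stability, J. Oper. Res. Soc. 49 (1998).

[3] M. Fazel, M. Chiang, Network utility maximization with nonconcave utilities using sum-of-squares method, Proc. IEEE CDC (2005).

[4] P. Hande, S. Zhang, M. Chiang, Distributed rate allocation for inelastic flows, IEEE/ACM Trans. Netw. 15 (2007).

[5] M. Udell, S. Boyd, Bounding duality gap for separable problems with linear constraints, Comput. Optim. Appl. 64 (2016).

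[6] Y. Bi, A. Tang, Refined Shapley–Folkman lemma and its application in duality gap estimation, arXiv:1610.05416.

[7] N. Megiddo, Optimal flows in networks with multiple sources and sinks, Math. Program. 7 (1974).

[8] A. Federgruen, H. Groenevelt, The greedy procedure for resource allocation problems: necessary and sufficient conditions for optimality, Oper. Res. 34 (1986).

[9] J. Cardinal, C. Dumeunier, Set covering problems with general objective functions, arXiv:0802.2184.

[10] C. Bonchiş, G. Istrate, Minimum entropy submodular optimization (and fairness in cooperative games), arXiv:1402.4343.

[11] A. Chaturvedi, C. Chekuri, M. Liu, A. W. Richa, M. Rost, S. Schmid, J. Weber, Improved throughput for all-or-nothing multicommodity flows with arbitrary demands, arXiv:2005.04533.

[12] J. S. Pym, The linking of sets in graphs, J. London Math. Soc. 44 (1969).

[13] M. Conforti, R. Hassin, R. Ravi, Reconstructing edge-disjoint flow paths, Oper. Res. Lett. 31 (2003).

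[14] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998).

[15] S. Barman, O. Fawzi, P. Fermé, Tight approximation guarantees for concave coverage problems, arXiv:2010.00970.

[16] U. Feige, J. Kilian, Two-prover protocols: low error at affordable rates, SIAM J. Comput. 30 (2000).

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).

[18] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).

[19] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

[20] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.
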